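# The Price of Shared Randomness in Collision-Free Multi-Player Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-player bandit problem, $N$ players learn to occupy the best $N$ of $K$ arms, and players who choose the same arm collide. Bubeck and Budzinski (2020) and Bubeck, Budzinski and Sellke (2021) showed that $\mathcal O(\sqrt{T\log T})$ regret over $T$ rounds is possible with no communication and, with high probability, no collisions. Their strategies need shared randomness, and whether it can be removed was left open. We show that it cannot, and we determine what each shared bit is worth. For all fixed $2\le N<K$, the minimax regret of collision-free strategies with $b$ shared random bits is

$$\Theta\Big(\max\big\{2^{-b/4}\,T^{5/8}(\log T)^{3/8},\ \sqrt{T\log T}\big\}\Big).$$

Without shared randomness the rate is therefore $T^{5/8}(\log T)^{3/8}$. A deterministic algorithm attains it, and private randomness cannot improve it. To reach $\sqrt{T\log T}$, it is necessary and sufficient to share $\frac12\log_2(T/\log T)\pm\mathcal O(1)$ bits.

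## 1 Introduction

Wireless devices that share a set of channels must learn which channels are good while staying out of each other's way. The multi-player bandit problem models the devices as players and the channels as arms (see the survey of Boursier and Perchet, 2024). A player who is alone on an arm receives a random reward, and players who collide receive nothing. Since the players cannot exchange messages, each one must infer from its own samples both which arms are best and which of them the others will leave free.

Known algorithms with $\tilde{\mathcal O}(\sqrt T)$ worst-case regret coordinate the players through one of two resources.

**Deliberate collisions:** A collision changes what another player observes, so it can be used to detect occupied arms or to send messages (Boursier and Perchet, 2019; Lugosi and Mehrabian, 2022). Gan (2026) uses such messages to obtain square-root regret without shared randomness, even for adversarial rewards. These methods do not apply when collisions must be avoided altogether.

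**Shared randomness:** Bubeck and Budzinski (2020) gave a collision-free strategy with regret $\mathcal O(\sqrt{T\log T})$ for two players and three arms. Bubeck, Budzinski and Sellke (2021) extended it to all $N$ and $K$, and Liu and Sellke (2022) characterized the attainable gap-dependent guarantees. In all three works, the players partition the space of estimates using common random thresholds.

Bubeck and Budzinski (2020, Section 1.2) ask whether shared randomness can be removed while keeping both the regret bound and the absence of collisions. They remove it when collisions are allowed, and also in a variant with full-information feedback. We answer their question for the bandit problem itself.

### 1.1 Summary of Contributions

**Shared randomness is necessary:** Every collision-free strategy without shared randomness has regret $\Omega(T^{5/8}(\log T)^{3/8})$, already for two players and three arms (Theorem 2). To our knowledge, no earlier lower bound excluded $\mathcal O(\sqrt{T\log T})$. Our bound covers every number of shared bits.

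**An optimal algorithm for every number of shared bits:** The algorithm `CF-Sweep` matches the lower bound up to a factor polynomial in $K$ (Theorem 1). The two bounds agree in their dependence on $T$ and $b$, including the power of the logarithm.

| | $(N,K)$ | Feedback | Shared bits | Collision-free | Regret |
|---|---|---|---|---|---|
| Bubeck and Budzinski (2020) | $(2,3)$ | bandit | unrestricted | yes | $\mathcal O(\sqrt{T\log T})$ |
| Bubeck and Budzinski (2020) | $(2,3)$ | bandit | $0$ | no | $\mathcal O(\sqrt{T\log T})$ |
| Bubeck and Budzinski (2020) | $(2,3)$ | full | $0$ | yes | $\tilde{\mathcal O}(\sqrt T)$ |
| Bubeck et al. (2021) | any | bandit | unrestricted | yes | $\mathcal O(\sqrt{T\log T})$ |
| Gan (2026) | any | bandit | $0$ | no | $\tilde{\mathcal O}(\sqrt T)$ |
| This paper | $2\le N<K$ | bandit | $0$ | yes | $\Theta(T^{5/8}(\log T)^{3/8})$ |
| This paper | $2\le N<K$ | bandit | $b$ | yes | $\Theta(\Phi(T,b))$ |

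*Table 1: Worst-case regret for fixed $N$ and $K$. The rate $\Phi$ is defined in (1).*

**Relation to earlier techniques:** The lower bound uses a closed loop of instances around which two players must exchange arms. This obstruction is due to Bubeck and Budzinski (2020), who used it to prove $\Omega(\sqrt{T\log T})$ under full information, and it was developed further by Liu and Sellke (2022). Our loop is new in that most of its length changes only an arm that is expensive to sample.

The algorithm borrows decision boundaries that move with time from Bubeck and Budzinski (2020). It stops before an uncertain decision, as in Bubeck et al. (2021), and it uses a variant of systematic sampling (Madow, 1949). Round-robin exploration and a fixed schedule of growing epochs are common in decentralized learning (e.g., Pagare and Ghosh, 2024). The main new ingredient is a cap on how far the boundaries move, which makes every expensive decision depend only on well-sampled arms.

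## 2 Problem Setting

There are $N$ players and $K$ arms, with $2\le N<K$. The players know $N$, $K$, the horizon $T$ and their own distinct indices. For a vector $x$, we write $x_{(1)}\ge\dots\ge x_{(K)}$ for its sorted coordinates. We also write $y_+=\max\{y,0\}$ and $\operatorname{clip}(y)=\min\{y_+,1\}$.

**Reward model:** An instance is a vector $p\in[0,1]^K$. The variables $Y_t(i)\sim\mathrm{Bernoulli}(p_i)$ are independent over rounds $t$ and arms $i$. In each round, every player pulls one arm. A player who is alone on arm $i$ receives and observes $Y_t(i)$. Players who collide receive and observe $0$. Our proofs also apply if colliding players are told of the collision or are shown $Y_t(i)$.

**Strategies:** Before the first round, all players see the same $b\in\{0,1,\dots,\infty\}$ uniform random bits, called the *seed*. A player's action may depend on the seed, its own history and its private randomness. A strategy is *collision-free* if, for every $p$, the probability that any collision occurs in the $T$ rounds is at most $1/T$.

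**Regret:** The regret of a round is $\sum_{j\le N}p_{(j)}$ minus the sum of the means of the arms pulled by exactly one player. It is always nonnegative. Let $R_T(p)$ be its expected sum over all rounds, where the expectation includes the seed. The rate of interest is

$$\Phi(T,b)=\max\big\{2^{-b/4}\,T^{5/8}(\log T)^{3/8},\ \sqrt{T\log T}\big\}.\tag{1}$$

## 3 Algorithms for Collision-Free Learning

We first give a rule that turns a private estimate into an action. We then give a schedule under which the rule collects the samples it needs. Throughout, $B=500K^3$ and $A=3NB$.

### 3.1 Warmup: Assigning Arms from Private Estimates

In each round the players hold distinct *roles* $1,\dots,N$, and each player has its own estimate $x\in[0,1]^K$. The following inputs are common to all players:

- a cap $X\in(0,1]$ and two confidence radii $0<r\le\varepsilon$;
- a sweep parameter $\theta\in[0,1]$;
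- a delay $\tau\in\{0,\frac12\}$ and a starting arm $i_0$.

∘ *Scores.* Let $f=x_{(N+1)}$ and $\Delta=x_{(N)}-x_{(N+1)}$. The height and the score of arm $i$ are

$$h_i=(x_i-f)_+,\qquad s_i=h_i+\theta\,\frac iK\min\{h_i,X\}.$$

Note that $h_i\le s_i\le2h_i$. Take the $N$ arms with the largest estimates and list them as $a_1,\dots,a_N$ in decreasing order of score, breaking all ties by index. Every other arm has score zero. Role $j$ aims to commit to $a_j$.

∘ *Progress.* For $j\le N$, define

$$\gamma_j=s_{(j)}-s_{(j+1)},\qquad c_j=s_{(j+1)}-3X,\qquad M_j=\max\Big\{\gamma_j,\ \min\Big\{\frac\varepsilon r\gamma_j,\ c_j\Big\}\Big\}.$$

The margin $M_j$ measures confidence in the $j$-th comparison. When $c_j>0$, both heights exceed the cap, so $f$ cancels from $\gamma_j$. Such a comparison can be trusted at the finer radius $r$. The player's progress is

$$q=\min\Big\{N,\ \min_{j\le N}\Big[j-1+\Big(\frac{M_j}{B\varepsilon}-N\Big)_+\Big]\Big\}.$$

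∘ *Fallback.* Roles that have not committed share the plausible arms. Define

$$w_i=\operatorname{clip}\Big(1-\frac{f-x_i}{\Delta+2B\varepsilon}\Big),\qquad \varphi_j=\operatorname{clip}\big(4(j-\tfrac34+\tau-q)\big).$$

Set $v_{a_j}=\varphi_jw_{a_j}$ for $j\le N$, and $v_i=w_i$ for every other arm. The factor $\varphi_j$ clears arm $a_j$ before role $j$ commits to it.

> **Algorithm 1: Assignment rule (view of role $j$)**
>
> 1. If $q\ge j-\frac12+\tau$, commit: pull $a_j$.
> 2. Otherwise, starting at $0$, give the arms consecutive intervals of lengths $v_i$, in cyclic order from arm $i_0$. Each interval is closed on the left and open on the right. Pull the arm whose interval contains $z_j=(N-j)(1+\frac1N)$.

Step 2 is well defined. At least $N+1$ arms have $w_i=1$, and if role $j$ has not committed then $\varphi_k=1$ for all $k>j$. The total length is therefore at least $N+1-j>z_j$.

### 3.2 Epoch-based `CF-Sweep`

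Assume $T\ge K$ and put $L=\log(2KT)$, so that $L\le\min\{T,3\log T\}$. Let $S$ be the largest power of two not exceeding $\min\{2^b,\sqrt{T/L}\}$. For $l\ge0$, set

$$X=\Big(\frac{S^2L}{T}\Big)^{1/8},\quad n_l=2^l\Big\lceil\frac{A^3L}{X^2}\Big\rceil,\quad r_l=\sqrt{\frac L{n_l}},\quad \varepsilon_l=\max\Big\{r_l,\Big(\frac{r_l^2X}{S}\Big)^{1/3}\Big\}.$$

These choices give $X\le1$, $\;A\varepsilon_l\le X$ and $\varepsilon_{l+1}\ge\varepsilon_l/\sqrt2$.

> **Algorithm 2: `CF-Sweep` (view of player $k$, stopped after $T$ rounds)**
>
> 1. Read a uniform $\sigma\in\{0,\dots,S-1\}$ from the seed.
> 2. In rounds $t=1,\dots,Kn_0$, pull arm $1+((k+t)\bmod K)$.
> 3. For each epoch $l=0,1,\dots$, fix $x$ to be the empirical means of all of the player's observations so far. Then play the blocks $u=0,\dots,4n_l-1$ as follows.
>    - Set $\theta=(\sigma+u/(4n_l))/S$.
>    - Go through all $(\tau,i_0,y)\in\{0,\frac12\}\times[K]\times[N]$ in a fixed order. For each triple, play one round of Algorithm 1 with radii $(r_l,\varepsilon_l)$ in role $1+((k+y)\bmod N)$.

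The seed selects a window of length $1/S$, and $\theta$ sweeps that window once per epoch. When $b=0$, the algorithm is deterministic.

**Theoretical Guarantees**

**Theorem 1.** *Let $2\le N<K\le T$. For every $b$, `CF-Sweep` is collision-free, and for every $p$ it satisfies*

$$R_T(p)\le CK^{14}\,\Phi(T,b),$$

*where $C$ is an absolute constant.*

**Remark 1 (Different terms).** The proof gives two leading terms. Comparisons between arms far above $p_{(N+1)}$ cost $\sqrt{LT}/X$, which decreases as their boundaries sweep a wider range. Comparisons that depend on $p_{(N+1)}$ cost $T^{2/3}(LX/S)^{1/3}$, which increases with $X$. Our choice of $X$ makes the two terms equal.

**Remark 2 (Exploration).** No separate exploration is scheduled after Step 2. An uncertain comparison triggers the fallback, and the fallback samples the arms needed to resolve it.

## 4 Lower Bound

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all $2\le N<K$, all $b$, and all $T\ge T_0(N)$. Every collision-free strategy with $b$ shared bits and arbitrary private randomness satisfies*

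$$\sup_p R_T(p)\ge c\,\Phi(T,b).$$

**Remark 3 (Why shared bits matter).** For each round, there are instances on which the players are passing a good arm from one to another, so that nobody pulls it. To confine this to a thin set of instances, the players need precise estimates, and these are expensive for a bad arm. Shared randomness lets all players pay for precision together, on a rare value of the seed. With $b$ bits, no value is rarer than $2^{-b}$.

**Remark 4 (Collision probability).** For $b=0$, the proof gives $\Omega(T^{5/8})$ even if collisions may occur with constant probability $(32N)^{-2}$. See the end of the Appendix.

## 5 Discussion and Future Work

Bandit feedback, the absence of collisions and the absence of shared randomness together raise the regret exponent from $1/2$ to $5/8$. Each shared bit reduces the minimax rate by a factor $2^{1/4}$, until the rate reaches $\sqrt{T\log T}$.

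We have not optimized the dependence on $N$ and $K$, and our two bounds do not match in these parameters. It would also be interesting to determine how the gap-dependent guarantees of Liu and Sellke (2022) change when few bits are shared.

## A Appendix

### A.1 Supporting Lemmas

Fix $p$ and $\sigma$, and let $I=[\sigma/S,(\sigma+1)/S]$. We compare each player's calculation with the one it would make from the true means, writing $q(x)$, $q(p)$ and so on. Define

$$g_i=(f(p)-p_i)_+,\qquad d=\min_{\theta\in I}\ \min_{j\le N}\ \max\{\gamma_j(p),c_j(p)\}.$$

These quantities do not depend on the epoch. Taking $j=N$ shows that $0\le d\le2\Delta(p)$.

Call $x$ *accurate* for an epoch with radii $(r,\varepsilon)$ if, for all $i$,

$$|x_i-p_i|\le\frac XB,\qquad |x_i-p_i|\le\max\Big\{\varepsilon,\frac{d+g_i}B\Big\},\qquad |x_i-p_i|\le r\ \text{ whenever }h_i(p)\ge X.\tag{2}$$

**Lemma 1 (Stability).** *Let $x$ be accurate and let $\theta\in I$.*

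*(a) For all $i$, $|w_i(x)-w_i(p)|\le15/B$. If $w_i(x)>0$, then $g_i\le2\Delta(p)+4B\varepsilon$.*

*(b) The values of $\min\{M_j,A\varepsilon\}$ at $x$ and $p$ differ by at most $48N\varepsilon$. Consequently $|q(x)-q(p)|\le48N/B$.*

*(c) If $q(x)>j-1$ or $q(p)>j-1$, then the list $a_1,\dots,a_j$ is the same at $x$ and $p$.*

*Proof.* Put $e=\max\{\varepsilon,d/B\}$, so that $|x_i-p_i|\le e+g_i/B$. Arms with $p_i\ge f(p)$ have error at most $e$, and all other arms satisfy $x_i\le f(p)+e$. Hence the top $N+1$ order statistics of $x$ and $p$ differ by at most $e$. It follows that the heights differ by at most $2e$, the scores and the $c_j$ by at most $4e$, and the $\gamma_j$ by at most $8e$.

(a) Let $D=\Delta(p)+2B\varepsilon$. Since $d\le2\Delta(p)$, we have $e\le2D/B$. The denominator in $w_i(x)$ is therefore within $4D/B$ of $D$, and $(f(x)-x_i)_+$ is within $(4D+g_i)/B$ of $g_i$. If $g_i>2D$, both weights vanish. Otherwise they differ by at most $(6+8)/(B-4)\le15/B$.

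For the remaining parts, call $j$ *high* if $c_j(x)>0$ or $c_j(p)>0$. Let $G=\{i:h_i(p)\ge3X/2\}$. By the first bound in (2), the heights at $x$ and $p$ differ by at most $2X/B$, and the scores by at most $4X/B$. So both heights of an arm $i\in G$ exceed $X$, and the third bound in (2) gives

$$\big|s_i(x)-s_i(p)-(f(p)-f(x))\big|\le r\qquad(i\in G).\tag{3}$$

Suppose $j$ is high. Any arm among the $j+1$ highest scores at $x$ or at $p$ has $s_i(p)\ge3X-8X/B$. Since $h_i\ge s_i-X$, it lies in $G$. Thus (3) yields

$$|\gamma_j(x)-\gamma_j(p)|\le2r.\tag{4}$$

If $j$ is not high, then $M_j=\gamma_j$ at both points.

(b) Suppose first that $d\le2A\varepsilon$, so that $e\le6N\varepsilon$. If $j$ is not high, the margins differ by at most $8e$. If $j$ is high, they differ by at most $\max\{2r,2\varepsilon,4e\}$. Both bounds are at most $48N\varepsilon$.

Now suppose $d>2A\varepsilon$, so that $e=d/B$. If $\gamma_j(p)\ge d$, then both values of $\gamma_j$ are at least $d/2>A\varepsilon$, and both capped margins equal $A\varepsilon$. Otherwise $c_j(p)\ge d$, and both values of $c_j$ exceed $A\varepsilon$. At each point the capped margin is then $\min\{\varepsilon\gamma_j/r,A\varepsilon\}$, and by (4) these differ by at most $2\varepsilon$.

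The bound on $q$ follows because $q$ depends on $M_j$ only through $\min\{M_j,2NB\varepsilon\}$.

(c) Let $y\in\{x,p\}$ satisfy $q(y)>j-1$. Then $M_k(y)>NB\varepsilon$ for every $k\le j$. It suffices to show that, for each such $k$, the $k$ highest scores belong to the same set of arms at $x$ and $p$.

If $k$ is high, then $\gamma_k(y)\ge(r/\varepsilon)M_k(y)>2r$, and the claim follows from (3). If $k$ is not high, then $\gamma_k(y)>NB\varepsilon$ and $\gamma_k(p)\ge d$. One of these two gaps exceeds $8e$, whereas each score moves by at most $4e$. ∎

**Lemma 2 (One round).** *Suppose $\theta\in I$ and all estimates are accurate. Then no collision occurs. Let $J$ be the first $j$ with $M_j(p)<A\varepsilon$. Set $Z(\theta)=s_{(J)}(p)$, with $Z(\theta)=0$ if there is no such $j$. The regret of the round is at most $N(3Z(\theta)+4B\varepsilon)$.*

*Proof.* If $\varphi_j<1$ at $x$ or at $p$, then $q>j-1$ there, so $a_j$ agrees by Lemma 1(c). Parts (a) and (b) then give

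$$\|v(x)-v(p)\|_1\le K(15+192N)/B\le\frac1{2N}.$$

So the left endpoints that two players compute for an arm differ by at most $1/N$. The intervals are half-open with length at most $1$, and distinct points $z_j$ are at least $1+1/N$ apart. Hence two uncommitted players pull different arms.

Suppose role $j$ commits. By Lemma 1(b), every player has $q\ge j-\frac34+\tau$. Every player therefore computes the same $a_j$ and gives it length zero, so no uncommitted player pulls it. Committed players pull distinct entries of the list computed from $p$. Thus there is no collision.

For the regret, put $J=N+1$ if $J$ is undefined. For $j<J$, Lemma 1(b) gives $M_j(x)\ge2NB\varepsilon$. Every player thus has $q\ge J-1$, and roles $1,\dots,J-1$ pull the optimal arms $a_1(p),\dots,a_{J-1}(p)$. If $J=N+1$, the regret is zero.

Otherwise, the remaining optimal arms have means at most $f(p)+Z$. Each remaining role pulls an arm with $w_i(x)>0$, whose mean is at least $f(p)-2\Delta(p)-4B\varepsilon$ by Lemma 1(a). The bound follows from $\Delta(p)\le Z$. ∎

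For each player and arm, consider the values $Y_t(i)$ at the successive rounds in which that player pulls that arm. Let $\mathcal E$ be the event that, for all players, arms and $n\le T$, the average of the first $n$ such values is within $\sqrt{L/n}$ of $p_i$. Hoeffding's inequality gives

$$\Pr(\mathcal E^c)\le2NKT\exp(-2L)\le1/T.$$

**Lemma 3 (Accuracy).** *On $\mathcal E$, all estimates are accurate in every epoch, and no collision ever occurs.*

*Proof.* We first record what a player samples in one block.

- *It pulls each of its arms $a_1,\dots,a_N$.* If $q\ge j-\frac12$, it pulls $a_j$ in role $j$ with $\tau=0$. Otherwise, take $\tau=\frac12$. Then $v_{a_j}=1$ and role $N$ is uncommitted, so the player pulls $a_j$ in role $N$ with $i_0=a_j$.
- *If $q<N$, it also pulls every other arm $i$ with $w_i>0$.* This happens in role $N$ with $\tau=\frac12$ and $i_0=i$.

We prove by induction that (2) holds at the start of each epoch with $|x_i-p_i|$ replaced by $\sqrt{L/n}$, where $n$ is the player's number of samples of arm $i$. On $\mathcal E$ this implies accuracy, and Lemma 2 then excludes collisions in that epoch.

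The initial round robin has no collisions and gives radius $r_0\le\min\{\varepsilon_0,X/B\}$. This is the base case, and it also gives the first bound of (2) in all later epochs.

Assume the claim for epoch $l$. An arm with $h_i(p)\ge X$ is among every player's top $N$. Each player samples it at least $4n_l\ge n_{l+1}$ times, which gives the third bound for epoch $l+1$.

The second bound carries over directly if $(d+g_i)/B\ge\varepsilon_l$. So suppose $d+g_i<B\varepsilon_l$. Then $w_i(p)\ge\frac12$, and so $w_i(x)>0$.

Let $\theta^*\in I$ and $j$ attain the minimum that defines $d$. Each sorted score is nondecreasing and $X$-Lipschitz in $\theta$. For $\theta\in I$ with $|\theta-\theta^*|\le\varepsilon_l/X$, we therefore have

$$M_j(p)\le\max\{\gamma_j(p),c_j(p)\}\le d+\varepsilon_l\le NB\varepsilon_l.$$

In those blocks $q(p)\le N-1$. Hence $q(x)<N$, and the player samples arm $i$. The values of $\theta$ are spaced by $1/(4Sn_l)$, so the number of such blocks is at least

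$$\Big\lfloor4n_l\min\Big\{1,\frac{S\varepsilon_l}X\Big\}\Big\rfloor\ \ge\ \Big\lfloor\frac{4L}{\varepsilon_l^2}\Big\rfloor\ \ge\ \frac{2L}{\varepsilon_l^2}\ \ge\ \frac L{\varepsilon_{l+1}^2}.$$

The first inequality uses $\varepsilon_l\ge r_l$ and $\varepsilon_l^3\ge r_l^2X/S$. This completes the induction. ∎

**Lemma 4 (Sweeping).** *In epoch $l$, let $\theta$ be uniform on $\{k/(4Sn_l):0\le k<4Sn_l\}$. Then*

$$\mathbb E\,Z(\theta)=\mathcal O\big(K^3A(\varepsilon_l+r_l/X)\big).$$

*Proof.* All quantities are evaluated at $p$, and we drop the index $l$ from the radii. Fix distinct arms $i,k$, named so that $H=h_i\ge h_k$, and suppose $H>0$. Put $U=\min\{H,X\}$ and $U'=\min\{h_k,X\}$. Then

$$s_i-s_k=h_i-h_k+\theta\kappa,\qquad K\kappa=(i-k)U+k(U-U').$$

Since $|i-k|\ge1$, we get $U\le K(|\kappa|+h_i-h_k)$. If $|s_i-s_k|<\eta$ for some $\theta\in[0,1]$, it follows that $U\le K(2|\kappa|+\eta)$. So either $U\le2K\eta$ or $|\kappa|\ge U/(4K)$. In both cases, the set of such $\theta$ is an interval of length at most $8K\eta/U$. The grid spacing is at most $r$, and therefore

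$$\Pr(|s_i-s_k|<\eta)\le8K\eta/U+r.\tag{5}$$

If $J=N$, then $Z=M_N<A\varepsilon$. If $J<N$, let $H$ be the larger height of the pair $\{a_J,a_{J+1}\}$. Then $H\le Z\le2H$ and $\gamma_J<A\varepsilon\le X$. We bound the contribution of each possible pair to $\mathbb E\,Z$.

- If $0<H\le5X$, then $U\ge H/5$. By (5) with $\eta=A\varepsilon$, the contribution is at most $80KA\varepsilon+2r$.
- If $H>5X$, then $c_J>X\ge A\varepsilon$, so $M_J<A\varepsilon$ forces $\gamma_J<Ar$. By (5) with $\eta=Ar$ and $U=X$, the contribution is at most $16KAr/X+2r$.

Summing over the pairs proves the lemma. ∎

### A.2 Proof of Theorem 1

By Lemma 3, the algorithm is collision-free. The event $\mathcal E^c$ contributes at most $N$ to the regret. Since $X\ge(L/T)^{1/8}$, the initial round robin costs at most

$$NKn_0=\mathcal O(K^{14}L/X^2)=\mathcal O(K^{14}\sqrt{LT}).$$

On $\mathcal E$, Lemma 2 bounds the regret of each round of epoch $l$ by a deterministic nonnegative function of $\theta$. We may therefore count the last epoch in full. For a uniform seed and a uniform block, $\theta$ has the distribution in Lemma 4. Epoch $l$ has $8NKn_l$ rounds, so its expected contribution is

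$$\mathcal O\big(K^{10}n_l(\varepsilon_l+r_l/X)\big)=\mathcal O\Big(K^{10}\Big[\frac{\sqrt{Ln_l}}X+n_l^{2/3}\Big(\frac{LX}S\Big)^{1/3}\Big]\Big).$$

Every epoch that starts has $n_l\le T$, and both terms grow geometrically in $l$. By the choice of $X$,

$$\frac{\sqrt{LT}}X=T^{2/3}\Big(\frac{LX}S\Big)^{1/3}=S^{-1/4}T^{5/8}L^{3/8}.$$

Finally, $S\ge\frac12\min\{2^b,\sqrt{T/L}\}$ and $L\le3\log T$, so this quantity is $\mathcal O(\Phi(T,b))$. ∎

### A.3 Proof of Theorem 2

The notation in this proof is separate from that of the algorithm. Put

$$S=2^b,\quad\Lambda=\tfrac19\log T,\quad\beta=6T^{-1/4},\quad X=\tfrac18\min\{1,(S^2\Lambda/T)^{1/8}\}.$$

For $T\ge T_0(N)$, we have

$$\Lambda\ge\log16,\qquad N\sqrt\beta+\beta\le\exp(-\Lambda).\tag{6}$$

Let $R=\max\{\Lambda,\sup_pR_T(p)\}$. Since $\Lambda=o(\sqrt T)$, it suffices to prove the lower bound for $R$.

Write $\mathbb P_p^\sigma$ for the law of the play on instance $p$ when the seed is $\sigma$. Let $\rho_t^\sigma(p)$ be the expected regret of round $t$ under this law. For every $p$,

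$$\mathbb E_\sigma\sum_t\rho_t^\sigma(p)\le R.\tag{7}$$

**Step 1: a loop of instances.** Give arms $4,\dots,N+1$ mean $3/4$ and arms $N+2,\dots,K$ mean $1/4$. Either group may be empty. For an ordering $(i,j,k)$ of arms $1,2,3$, move $(p_i,p_j,p_k)$ linearly through the points

$$\big(\tfrac12+X,\tfrac12,\tfrac38\big)\to\big(\tfrac12+X,\tfrac12,\tfrac12\big)\to\big(\tfrac12+X,\tfrac38,\tfrac12\big)\to\big(\tfrac12,\tfrac38,\tfrac12+X\big).\tag{8}$$

The last point is the first point for the ordering $(k,i,j)$. Three repetitions thus form a closed loop of nine segments, which are of two kinds.

- The first two segments of (8) are *long*. Only one mean varies. It is the $(N+1)$-th largest, and equals $\frac12-g$ with $g\in[0,\frac18]$. The *required* arms are $i$ and $4,\dots,N+1$. A round in which a required arm is not pulled has regret at least $X+g$. A round in which the varying arm is pulled has regret at least $g$.
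- The third segment is *short*. The required arms are all $N$ optimal arms. A round in which one of them is not pulled has regret at least $\frac18$.

Call the six endpoints of the short segments *corners*. Parametrize each segment linearly by $y\in[0,1]$.

**Step 2: good seeds.** Let $\kappa^\sigma(p)$ be the probability of any collision under $\mathbb P_p^\sigma$. Call $\sigma$ *good* if $\int_0^1\kappa^\sigma(p(y))\,dy$, summed over the nine segments, is at most $18/T$. By Markov's inequality, the seed is good with probability at least $1/2$.

We claim that a good seed has $\kappa^\sigma\le\beta$ on the entire loop. For $u,v\in[\frac38,\frac58]$, both the Kullback–Leibler and the $\chi^2$ divergence between $\mathrm{Bernoulli}(u)$ and $\mathrm{Bernoulli}(v)$ are at most $5(u-v)^2$. Take $p,p'$ on one segment, with parameters within $T^{-1/2}$ of each other. Cauchy–Schwarz, applied to the full table of rewards, gives

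$$\kappa^\sigma(p)^2\le\Big(1+\frac5{64T}\Big)^{2T}\kappa^\sigma(p')\le2\kappa^\sigma(p').$$

Integrating over $p'$ gives $\kappa^\sigma(p)^2\,T^{-1/2}\le36/T$, which is the claim.

**Step 3: a neglected arm.** Fix a good seed and a round $t$. We show that at least one of the following holds.

1. Some corner $p$ has $\rho_t^\sigma(p)\ge1/32$.
2. Some segment contains a point $p^*$ at which one of its required arms is pulled in round $t$ with probability at most $\exp(-\Lambda)$.

Run each player's strategy alone, with seed $\sigma$, on its own independent copy of the arms. In the real game, the players pull distinct arms until the first collision, so they receive independent rewards. The real game and the independent runs can thus be coupled so that their actions agree up to and including the first collision. In particular, the independent runs choose a common arm in some round with probability $\kappa^\sigma(p)\le\beta$.

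Let $\alpha_k(i,p)$ be the probability that player $k$ pulls arm $i$ in round $t$ of its independent run. It is a polynomial in $p$. By independence,

$$\alpha_k(i,p)\,\alpha_{k'}(i,p)\le\beta\qquad(k\ne k').$$

Say that $k$ *owns* $i$ at $p$ if $\alpha_k(i,p)>\sqrt\beta$. An arm has at most one owner. An arm with no owner is pulled in the real game with probability at most $N\sqrt\beta+\beta\le\exp(-\Lambda)$.

Suppose both alternatives fail. Then each required arm has an owner at every point of its segment. By continuity, that owner is constant along the segment.

At a corner, the $N$ optimal arms have distinct owners. Otherwise some owner would pull one of its arms with probability at most $1/2$. By (6), that arm would be pulled with probability at most $3/4$ in the real game, which gives alternative 1.

Now follow (8). Let players $P$ and $Q$ own arms $i$ and $j$ at the first point. Along the two long segments, the owners of $i,4,\dots,N+1$ do not change. Hence $Q$ owns $k$ at the third point. The short segment preserves all owners. So the arm of mean $\frac12+X$ passes from $P$ to $Q$, and the arm of mean $\frac12$ passes from $Q$ to $P$. After three repetitions we are back at the starting instance with the two owners exchanged, a contradiction.

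**Step 4: counting rounds.** We bound the expected number of rounds in which the seed is good and each alternative holds. By (7), alternative 1 accounts for at most $6\cdot32R=192R$ rounds.

Suppose alternative 2 holds at $p^*$, and let $F$ be the event that the neglected arm is pulled in round $t$. The data-processing inequality gives

$$\mathrm{KL}(\mathbb P_p^\sigma\,\|\,\mathbb P_{p^*}^\sigma)\ge\Lambda\,\mathbb P_p^\sigma(F)-\log2.$$

By (6), we conclude that

$$\mathrm{KL}(\mathbb P_p^\sigma\,\|\,\mathbb P_{p^*}^\sigma)\le\Lambda/4\quad\Longrightarrow\quad\mathbb P_p^\sigma(F)\le1/2.\tag{9}$$

Let $T_i$ be the number of rounds in which some player pulls arm $i$. The chain rule gives

$$\mathrm{KL}(\mathbb P_p^\sigma\,\|\,\mathbb P_{p^*}^\sigma)\le5\sum_i(p_i-p_i^*)^2\,\mathbb E_p^\sigma T_i.\tag{10}$$

*Short segments.* The right side of (10) is at most $10TX^2(y-y^*)^2$. So (9) applies whenever $|y-y^*|\le\omega_1$, where

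$$\omega_1=\frac1X\sqrt{\frac\Lambda{40T}}.$$

For large $T$ we have $\omega_1\le\frac12$. Each such round then satisfies $\int_0^1\rho_t^\sigma(p(y))\,dy\ge\omega_1/16$. By (7), a short segment accounts for at most $16R/\omega_1$ rounds.

*Long segments, when $S^2\Lambda>T$.* Here $X=\frac18$, so the preceding argument applies to all nine segments. It gives $T/2\le192R+144R/\omega_1$. Hence $R=\Omega(\sqrt{\Lambda T})$, which is $\Omega(\Phi(T,b))$ in this range. This case includes $b=\infty$.

*Long segments, when $S^2\Lambda\le T$.* Reparametrize the segment by $g=u^2$, with $u\in[0,u_0]$ and $u_0=1/\sqrt8$. Each seed has probability $1/S$, so the total regret conditional on any seed is at most $SR$. The varying arm therefore satisfies $\mathbb E_p^\sigma T_i\le SR/u^2$, and (10) is at most

$$5SR\,(u-u^*)^2\Big(\frac{u+u^*}u\Big)^2.$$

Let $\omega_2=\sqrt{\Lambda/(180SR)}$, which is at most $u_0/3$ because $R\ge\Lambda$. Consider the interval $[u^*,u^*+\omega_2]$ if it lies in $[0,u_0]$, and $[u^*-\omega_2,u^*]$ otherwise. On this interval $u+u^*\le3u$, so (9) applies and $\rho_t^\sigma(p(u))\ge(X+u^2)/2$. Thus

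$$\int_0^{u_0}\frac{\rho_t^\sigma(p(u))}{X+u^2}\,du\ge\frac{\omega_2}2,\qquad\text{whereas}\qquad\int_0^{u_0}\frac{du}{X+u^2}\le\frac\pi{2\sqrt X}.$$

By (7), a long segment accounts for at most $\pi R/(\omega_2\sqrt X)$ rounds.

Step 3 covers all $T$ rounds for every good seed. Adding the counts, we get, for an absolute constant $C'$,

$$\frac T2\le192R+\frac{48R}{\omega_1}+\frac{6\pi R}{\omega_2\sqrt X}\le C'\Big(R+RX\sqrt{\frac T\Lambda}+R^{3/2}\sqrt{\frac S{\Lambda X}}\Big).$$

Write $R=\zeta\,S^{-1/4}T^{5/8}\Lambda^{3/8}$ and substitute $X=\frac18(S^2\Lambda/T)^{1/8}$. The right side is $\mathcal O\big((\zeta+\zeta^{3/2})T\big)$. So $\zeta$ is at least an absolute positive constant, and $R=\Omega(\Phi(T,b))$. ∎

For Remark 4, take $S=1$, $\beta=(32N)^{-2}$ and $\Lambda=\log16$. Then (6) holds, and the conclusion of Step 2 holds by assumption. Steps 3 and 4 are unchanged.
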